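# Imperfect Secrecy in Wiretap Channel II with Exposed Key Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender transmits one message to one receiver over parallel noiseless channels, using keys from several independent rate-limited generators. A wiretapper observes a set of channels together with the outputs of a set of generators, the pair being chosen from an arbitrary given list. We study the region of channel capacities, message rate, key rates and equivocation rates. When no generator can be exposed, Cheng, Yeung and Shum described this region by a linear program. We show that it is still given by an explicit linear program, and attained by linear codes, whenever any two exposure sets are nested or disjoint. This covers all systems with at most two generators, and all systems in which at most one generator is exposed at a time. Among exposure families closed under subsets, the condition is exact: every other such family admits a system whose region is not polyhedral and requires nonlinear codes. Three generators suffice for this. With four generators, we obtain the closed entropy cone as a linear section of the region, and achievability is undecidable. The negative results hold even when weak secrecy of the whole message is required against every wiretapper.

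## I. Introduction

In Shannon's cipher system [1], a message is protected by a random key that the wiretapper does not know. The *wiretap channel II* of Ozarow and Wyner [2] needs no shared key. The sender spreads a randomized encoding over several channels, and the wiretapper sees only a prescribed number of them. Cai and Yeung [3] carried this model to networks. Cheng and Yeung [4] studied the size of the key for arbitrary wiretap sets.

*Imperfect secrecy* allows each wiretap set its own equivocation. Cheng, Yeung and Shum [5] found the complete tradeoff among message rate, key rate and equivocations for parallel channels with arbitrary wiretap sets. It is a linear program, and linear codes attain it. Chou and Kliewer [6] later determined the optimal storage and randomness for threshold schemes with leakage. In these works the sender's randomness is out of the wiretapper's reach.

*Key exposure* is a familiar concern in cryptography [7], [8], and a standard precaution is to use several independent generators. If all generators have unlimited rate and no wiretapper exposes them all, the sender can simply add their outputs. With limited rates, one encoding must use the surviving randomness efficiently in every scenario. The closest model we know is that of Chaudhuri, Langberg and Effros [9], where keys reach the sender over links that can be tapped. They solve the case of one key node and a wiretapper who taps any $z$ links, and leave several key nodes open.

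General networks are known to be hard. Chan and Grant [10], [11] related their capacity regions to the entropy cone. Huang, Ho, Langberg and Kliewer [12] reduced multiple unicast to secure unicast, and Li [13] proved that network coding is undecidable. These reductions use networks whose coding nodes and receivers, or whose internal topology, grow with the instance.

In this work we keep the single encoder, single message and single receiver of [5], and allow wiretap sets to contain generators. We ask when the linear program survives. It survives if no two exposure sets cross. For exposure families closed under subsets, one crossing pair is enough to bring in the whole entropy cone.

Section II formulates the problem and Section III states the results. Section IV proves the linear program. Section V treats three generators and Section VI treats four.

## II. Problem Formulation and Related Results

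### A. Problem Formulation

Logarithms are to base 2. We write $[l]=\{1,\dots,l\}$, and $v(S)=\sum_{i\in S}v_i$ for a vector $v$. The model is as follows.

- The sender and the receiver are joined by a set $\mathcal E$ of $h$ noiseless channels. Channel $i$ carries $Y_i\in\mathcal Y_i$.
- The sender holds a message $M$ and keys $K_1,\dots,K_l$, one from each generator. They are independent and uniform on finite sets.
- A *code* makes $Y=(Y_i)_{i\in\mathcal E}$ a function of $(M,K_1,\dots,K_l)$ from which $M$ can be recovered without error. The code is *linear* if all alphabets are vector spaces over a finite field and this function is linear.
- A *wiretap structure* is a list of pairs $(I_j,T_j)$, $1\le j\le d$, with $I_j\subseteq\mathcal E$ and $T_j\subseteq[l]$. Wiretapper $j$ knows the code and observes $(Y_{I_j},K_{T_j})$. We call $T_j$ an *exposure set* and put $\bar I_j=\mathcal E\setminus I_j$.

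**Definition 1.** A code *attains* a nonnegative tuple $(C,R_M,\kappa,R)$ if, for some real $n>0$ and all $i,s,j$,
$$\log|\mathcal Y_i|\le nC_i,\quad H(M)=nR_M,\quad H(K_s)\le n\kappa_s,\quad H(M|Y_{I_j},K_{T_j})\ge nR_j .$$
The *rate region* $\mathcal R$ is the closure of the set of attained tuples, and its members are called *achievable*. Restricting to linear codes gives $\mathcal R_{\rm lin}$.

The capacities $C_i$ are coordinates of the region, so $\mathcal R$ is a closed cone determined by the wiretap structure. The condition $R_j=R_M$ is weak secrecy of the whole message against wiretapper $j$.

**Definition 2.** A family of sets is *laminar* if any two members are nested or disjoint. It is *hereditary* if it is closed under taking subsets.

### B. Related Results

**Theorem 1** ([5]). *Let $l=1$ and $T_j=\emptyset$ for all $j$. A tuple is achievable if and only if $R_j\le R_M$ for all $j$ and some $r$ with $0\le r\le C$ satisfies*
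$$R_M\le r(\mathcal E)\le R_M+\kappa_1,\qquad R_j\le r(\bar I_j)\quad(1\le j\le d).$$

Let $\overline{\Gamma^*_N}$ be the closure of the set of vectors $(H(X_\alpha))_{\alpha\subseteq[N]}$, where $X_1,\dots,X_N$ are finite random variables. A finite group $G$ with subgroups $G_1,\dots,G_N$ *represents* the vector
$$g(\alpha)=\log|G|-\log\Big|\bigcap_{i\in\alpha}G_i\Big|,\qquad g(\emptyset)=0.$$
This is the entropy vector of the cosets $G_iz$ for uniform $z\in G$.

**Theorem 2** (known facts).

1. *$\overline{\Gamma^*_N}$ is a convex cone [14], and positive multiples of group-represented vectors are dense in it [15].*
2. *$\overline{\Gamma^*_4}$ is not polyhedral [16].*
3. *Ingleton's linear inequality holds for the ranks of any four linear maps on a finite-dimensional vector space, but fails for some vector in $\overline{\Gamma^*_4}$ [17].*
4. *No algorithm decides, given $N$ and an integer vector $g$, whether $g\in\overline{\Gamma^*_N}$ [18, Theorem 1].*

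## III. The Rate Region

Let $\mathcal L$ consist of $[l]$ and the nonempty exposure sets.

**Theorem 3.** *If $\mathcal L$ is laminar, then $\mathcal R=\mathcal R_{\rm lin}$. A nonnegative tuple is then achievable if and only if $R_j\le R_M$ for all $j$ and there are nonnegative vectors $p$ and $x^W$ $(W\in\mathcal L)$ in $\mathbb R^{\mathcal E}$ such that*
$$p(\mathcal E)=R_M,\qquad p+\sum_{W}x^W\le C,\tag{1}$$
$$\sum_{W\subseteq V,\ W\not\subseteq T}x^W(\mathcal E)\le\kappa(V\setminus T)\qquad(V\in\mathcal L,\ T\in\mathcal L\cup\{\emptyset\},\ T\subsetneq V),\tag{2}$$
$$R_j\le p(\bar I_j)+\sum_{W\not\subseteq T_j}x^W(\bar I_j)\qquad(1\le j\le d).\tag{3}$$

Here $p_i$ is the part of channel $i$ that carries the masked message. The part $x_i^W$ carries key symbols mixed from the generators in $W$. For $l=1$ and no exposure, setting $r=p+x^{\{1\}}$ recovers Theorem 1.

*Example 1.* Take three unit channels, one generator, and $R_M=R_j=1$. The pairs $(\{1,3\},\emptyset)$ and $(\{2,3\},\emptyset)$ together need $\kappa_1=1$. The pair $(\{1,2\},\{1\})$ alone needs no key. All three together force $p=(0,0,1)$ and $\kappa_1\ge2$. Thus the exposure scenarios cannot be solved separately.

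*Example 2.* Take two unit channels, two generators, and $R_M=R_j=1$. Let the wiretapper see any one channel and any one generator. Then $\kappa_1,\kappa_2\ge1$, and $Y=(K_1+K_2,\ M+K_1+K_2)$ attains equality. The channels are too small to deliver both keys. In [5], by contrast, a key of minimum rate can be delivered at no cost.

For the next results, let $\mathcal T_3$ consist of the subsets of $\{1,2\}$ and the subsets of $\{1,3\}$. Let $\mathcal T_4$ consist of the proper subsets of $[4]$. Let $\mathcal P_N$ be the polyhedral cone of pairs $(g,t)$ in which $g$ is a nondecreasing set function on $[N]$, $g(\emptyset)=0$, and $t\ge g([N])$.

**Theorem 4.** *For every $N\ge2$ one can construct a wiretap structure with three generators and exposure sets in $\mathcal T_3$, and a linear map $\Phi_3$ from $\mathcal P_N$ to tuples with all $R_j=R_M$, such that:*

1. *If $\Phi_3(g,t)\in\mathcal R$, then $g\in\overline{\Gamma^*_N}$.*
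2. *If $N=4$ and $\Phi_3(g,t)\in\mathcal R_{\rm lin}$, then $g$ satisfies Ingleton's inequality.*
3. *If a group $G$ represents $g$, then $\Phi_3(g,\log|G|)\in\mathcal R$.*

*In particular, $\overline{\Gamma^*_N}$ is the closure of $\{g:\Phi_3(g,t)\in\mathcal R\text{ for some }t\}$.*

**Corollary 1** (dichotomy). *Let $\mathcal T$ be a hereditary family of subsets of $[l]$.*

1. *If $\mathcal T$ is laminar, then for every wiretap structure with exposure sets in $\mathcal T$, the region $\mathcal R$ is polyhedral and equals $\mathcal R_{\rm lin}$.*
2. *Otherwise, for some wiretap structure with exposure sets in $\mathcal T$, the region $\mathcal R$ is not polyhedral and differs from $\mathcal R_{\rm lin}$. Both failures occur in the slice where all $R_j=R_M$.*

*Proof.* Part 1 is Theorem 3. For part 2, take $T,T'\in\mathcal T$ that are neither nested nor disjoint. Relabel so that $1\in T\cap T'$, $2\in T\setminus T'$ and $3\in T'\setminus T$. Then $\mathcal T_3\subseteq\mathcal T$. Use the structure of Theorem 4 with $N=4$, and give all other generators rate zero.

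If the slice were polyhedral, then $\{g:\Phi_3(g,t)\in\mathcal R\text{ for some }t\}$ would be polyhedral and hence closed. It would equal $\overline{\Gamma^*_4}$, contrary to Theorem 2. Theorem 2 also gives a group-represented $g$ that violates Ingleton's inequality. For this $g$, the tuple $\Phi_3(g,\log|G|)$ lies in $\mathcal R\setminus\mathcal R_{\rm lin}$. ∎

A fourth generator removes the free parameter $t$.

**Theorem 5.** *For every $N\ge2$ one can effectively construct a wiretap structure with four generators and exposure sets in $\mathcal T_4$, and a linear map $\Phi_4$ with integer coefficients into tuples with all $R_j=R_M$, such that for nondecreasing $g$ with $g(\emptyset)=0$,*
$$\Phi_4(g)\in\mathcal R\iff g\in\overline{\Gamma^*_N}.$$
*Consequently, no algorithm decides, given a wiretap structure with four generators and an integer tuple with all $R_j=R_M$, whether the tuple is achievable.*

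## IV. Laminar Exposure Sets

In this section we prove Theorem 3.

### A. Converse

Consider supermodular nondecreasing functions $u$ on the subsets of $\mathcal E$ with $u(\emptyset)=0$. A *base* of $u$ is a vector $y$ with $y(S)\ge u(S)$ for all $S$ and $y(\mathcal E)=u(\mathcal E)$. Bases are nonnegative. The following lemma is a form of Edmonds' polymatroid sum theorem [19].

**Lemma 1.** *Let $u_1,\dots,u_k$ be such functions, and suppose $v(S)\ge\sum_a u_a(S)$ for all $S$. Then there are bases $y_a$ of $u_a$ with $\sum_a y_a\le v$.*

*Proof.* Suppose not. By separation, some $w\ge0$ satisfies $w\cdot v<w\cdot\sum_a y_a$ for all choices of bases. Number the channels so that $w_1\ge\dots\ge w_h$. Put $y_{a,i}=u_a([i])-u_a([i-1])$, which defines a base by supermodularity. Then $\sum_a y_a([i])\le v([i])$ for every $i$. Summation by parts gives $w\cdot\sum_a y_a\le w\cdot v$, a contradiction. ∎

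Fix a code. As in [5], put $r_i=H(Y_i|Y_1,\dots,Y_{i-1})$. Then $r(J)\le H(Y_J)$ for all $J$, with equality for $J=\mathcal E$. For $T\subseteq[l]$ define
$$u_T(S)=\max_{J\subseteq S}\big[r(J)-H(Y_J|K_T)\big].$$

**Lemma 2.** *The function $u_T(S)$ is supermodular in $S$ and nondecreasing in both $S$ and $T$. Moreover:*

1. *$0\le u_T(S)\le r(S)$ and $u_T(\mathcal E)=I(Y;K_T)$.*
2. *$u_T+u_{T'}\le u_{T\cup T'}$ for disjoint $T,T'$.*

*Proof.* The bracket is supermodular in $J$. If $J$ and $J'$ are maximizers for $S$ and $S'$, then $J\cup J'$ and $J\cap J'$ are candidates for $S\cup S'$ and $S\cap S'$. Hence $u_T$ is supermodular. Monotonicity and the bounds $0\le u_T\le r$ are immediate. The bracket is at most $I(Y_J;K_T)\le I(Y;K_T)$, with equality for $J=\mathcal E$. This proves part 1.

For disjoint $T,T'$, submodularity of entropy and independence of the keys give
$$H(Y_J|K_T)+H(Y_{J'}|K_{T'})\ge H(Y_{J\cup J'}|K_{T\cup T'})+H(Y_{J\cap J'}).$$
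Subtract this from $r(J)+r(J')=r(J\cup J')+r(J\cap J')$, and use $r(J\cap J')\le H(Y_{J\cap J'})$. Maximizing over $J,J'\subseteq S$ gives part 2. ∎

The *children* of $W\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $W$. By laminarity they are pairwise disjoint.

We choose a base $y^W$ of each $u_W$, starting from the top. By Lemma 1, choose $y^{[l]}\le r$. Once $y^W$ is chosen, Lemma 2 gives
$$y^W(S)\ge u_W(S)\ge\sum_{W'\text{ child of }W}u_{W'}(S)\qquad\text{for all }S.$$
So Lemma 1 supplies bases $y^{W'}$ for the children with sum at most $y^W$. Put
$$x^W=y^W-\sum_{W'\text{ child of }W}y^{W'},\qquad p=r-y^{[l]},\qquad y^\emptyset=0 .$$
These vectors are nonnegative, and $\sum_{W\subseteq V}x^W=y^V$.

We now check the constraints. First, $p(\mathcal E)=H(Y|K_{[l]})=H(M)$ and $p_i+\sum_Wx_i^W=r_i\le\log|\mathcal Y_i|$. Next, the left side of (2) is
$$y^V(\mathcal E)-y^T(\mathcal E)=I(Y;K_{V\setminus T}|K_T)\le H(K_{V\setminus T}).$$
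Finally, let $(I,T)$ be a wiretap pair. We have $y^T(I)\ge r(I)-H(Y_I|K_T)$, also when $T=\emptyset$. Since $M$ is a function of $Y$,
$$\begin{aligned}
H(M|Y_I,K_T)&\le H(Y|K_T)-H(Y_I|K_T)\\
&\le (r-y^T)(\mathcal E)-(r-y^T)(I)=p(\bar I)+\sum_{W\not\subseteq T}x^W(\bar I).
\end{aligned}$$
Dividing by $n$ gives (1)–(3), and $R_j\le R_M$ is clear. The tuples described in Theorem 3 form a projection of a polyhedral cone. That set is closed, so it contains $\mathcal R$.

### B. Achievability

Rational points are dense in the cone defined by the constraints. After scaling, we may assume that all quantities are integers. Over a large finite field, let $M$ have $R_M$ symbols and let $K_s$ have $\kappa_s$ symbols.

For each $W\in\mathcal L$, channel $i$ carries $x_i^W$ *key symbols of class $W$*. Each is a linear combination of the symbols of $K_W$.

**Lemma 3.** *The combinations can be chosen so that, for every $T\in\mathcal L\cup\{\emptyset\}$, the key symbols of the classes $W\not\subseteq T$ are jointly uniform given $K_T$.*

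*Proof.* Fix $T$ and regard the coefficients as indeterminates. Consider the matrix whose rows are these key symbols and whose columns are the symbols of $K_{[l]\setminus T}$.

Take any set of rows, and let $V_1,\dots,V_k$ be the maximal classes that occur in it. They are pairwise disjoint, so the rows have indeterminates in exactly $\sum_a\kappa(V_a\setminus T)$ columns. Each $V_a$ either properly contains $T$ or is disjoint from it. Apply (2) to $(V_a,T)$ in the first case and to $(V_a,\emptyset)$ in the second. It shows that at most $\kappa(V_a\setminus T)$ of the rows have a class contained in $V_a$.

By Hall's theorem, some minor that uses all rows is a nonzero polynomial. Over a large field, the finitely many polynomials obtained for the different $T$ are nonzero at a common point. ∎

Let $\xi$ be the vector of all key symbols. Let $A$ be a matrix all of whose submatrices have full rank, for example a Cauchy matrix. Distribute the $R_M$ components of $M+A\xi$ over the channels, with $p_i$ of them on channel $i$. By (1) the capacities are respected. The receiver reads $\xi$ and recovers $M$.

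Consider a wiretap pair $(I,T)$. By Lemma 3, the key symbols unknown to the wiretapper form a uniform vector $\xi'$ of length
$$D=\sum_{W\not\subseteq T}x^W(\bar I).$$
This vector is independent of $M$, $K_T$ and the known key symbols. After subtracting known terms, the wiretapper sees $M'+A'\xi'$. Here $M'$ consists of $p(I)$ message symbols and $A'$ has rank $\min\{p(I),D\}$. The equivocation, in field symbols, is therefore
$$R_M-p(I)+\min\{p(I),D\}=\min\{R_M,\ p(\bar I)+D\}.$$
By (3), this meets the requirement. Theorem 3 follows. ∎

## V. Three Generators

We prove Theorem 4 in two stages. First we show that weak secrecy constraints can impose certain entropy inequalities on the channels. Then we use these inequalities to force many bundles of channels to carry the same information once $K_1$ and $K_2$ are known.

### A. Entropy Demands

We need a standard random binning lemma.

**Lemma 4.** *Let $X,B_1,\dots,B_k$ be finite random variables and let $\rho\ge0$. There are maps $\psi_m$ into $\{0,1\}^{\lfloor m\rho\rfloor}$ such that, for $m$ i.i.d. copies and every $a$,*
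$$H(\psi_m(X^m)|B_a^m)\ge m\min\{\rho,H(X|B_a)\}-o(m).$$

*Proof.* Choose $\psi_m$ uniformly at random. By Jensen's inequality, the expected left side is at least
$$\mathbb E\big[-\log\big(P(X^m|B_a^m)+2^{-\lfloor m\rho\rfloor}\big)\big].$$
By the law of large numbers, this is $m\min\{\rho,H(X|B_a)\}-o(m)$. No map exceeds $m\min\{\rho,H(X|B_a)\}$. The $k$ deficits are thus nonnegative, and their sum has expectation $o(m)$. ∎

Let $l\in\{3,4\}$. Every member of $\mathcal T_l$ is contained in a member of the form $[l]\setminus\{s\}$.

A *specification* consists of *core channels* $\mathcal E_0$ with capacities $c_i$, *core key rates* $k_1,\dots,k_l$ with sum $\tau$, and a list of *demands* $(I,T,b)$. In a demand, $I\subseteq\mathcal E_0$, $T\in\mathcal T_l$ and $0\le b\le\tau$. The demand stands for the inequality
$$H(Y_{\mathcal E_0}|Y_I,K_T)\ge b.$$
Write $\bar k(T)=k([l]\setminus T)$. We call the demand $(I,T,\bar k(T)-a)$ the *cap* $H(Y_I|K_T)\le a$.

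From a specification we build a wiretap system.

- Set $R_M=\tau$, and add a channel $0$ of capacity $\tau$.
- For each demand $(I,T,b)$, choose $s\notin T$ with $[l]\setminus\{s\}\in\mathcal T_l$. Add two channels $e,e'$ of capacities $\tau-b$ and $b$, and assign this pair to generator $s$.
- Let $\kappa_s$ be $k_s$ plus $\tau$ times the number of pairs assigned to $s$.

The wiretappers are listed below, each with $R_j=\tau$. Each one taps every channel that is not hidden from it.

| Type | One for each | Hidden channels | Exposure set |
|---|---|---|---|
| A | maximal $T\in\mathcal T_l$ | $0$ | $T$ |
| B | demand | $e,e'$ | $[l]\setminus\{s\}$ |
| C | demand $(I,T,b)$ | $e$ and $\mathcal E_0\setminus I$ | $T$ |

Suppose that a sequence of codes approaches the resulting tuple. The normalized entropies of $(M,K_{[l]},Y)$ are bounded, so they converge along a subsequence. Denote the limit by $\hat H$.

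**Lemma 5.**

1. *If the tuple is achievable, then $\hat H$ satisfies all demands, $\hat H(Y_i)\le c_i$ for $i\in\mathcal E_0$, and*
$$\hat H(Y_{\mathcal E_0}|K_T)\le\bar k(T)\qquad(T\in\mathcal T_l).\tag{4}$$
*In particular, each cap gives $\hat H(Y_I|K_T)\le a$.*
2. *Suppose that for every $n$ there are independent uniform keys with $H(K_s)\le nk_s$, and functions $Y_i$ $(i\in\mathcal E_0)$ of these keys with $\log|\mathcal Y_i|\le nc_i$, such that every demand satisfies $H(Y_{\mathcal E_0}|Y_I,K_T)\ge nb-o(n)$. Then the tuple is achievable.*

*Proof.* 1) The message is a function of $Y$. So for each wiretapper, the hidden channels have entropy at least $\tau$ given the wiretapper's observation. For type C this gives
$$\tau\le(\tau-b)+\hat H(Y_{\mathcal E_0}|Y_I,K_T),$$
which is the demand.

Fix $T\in\mathcal T_l$, and let $\nu$ be the number of pairs assigned to generators outside $T$. By types A and B, channel $0$ and each of these pairs has entropy at least $\tau$ given $K_T$ and all other channels. The chain rule gives
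$$\hat H(Y_{\mathcal E_0}|K_T)+(\nu+1)\tau\le\hat H(Y|K_T)\le R_M+\kappa([l]\setminus T)=\bar k(T)+(\nu+1)\tau .$$
This is (4). For a cap, subtract the demand from (4).

2) Fill each pair $e,e'$ with $\lfloor n(\tau-b)\rfloor$ and $\lfloor nb\rfloor$ fresh uniform bits from its generator. Let $X$ be the content of all channels other than $0$. For a wiretapper of type B or C, let $B_j$ be its observation apart from channel $0$. The hidden fresh bits come from an unexposed generator, so $H(X|B_j)\ge n\tau-o(n)$.

Take $m$ independent copies and apply Lemma 4 with $\rho=n\tau$. Send $Y_0=M\oplus\psi_m(X^m)$, where $M$ has $\lfloor mn\tau\rfloor$ bits. The receiver recovers $M$ without error. A wiretapper of type A sees only functions of the keys. For the other types,
$$H(M|Y_0,B_j^m)=H(\psi_m(X^m)|B_j^m).$$
Let $m\to\infty$ and then $n\to\infty$. ∎

### B. The Construction

Let $(g,t)\in\mathcal P_N$. List the nonempty subsets of $[N]$ as $\alpha_1,\dots,\alpha_L$. For each such subset $\alpha$, create a *bundle* of core channels:

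- a channel $(\alpha,i)$ of capacity $g(\alpha\cap[i])-g(\alpha\cap[i-1])$ for each $i\in\alpha$;
- a channel $(\alpha,*)$ of capacity $t-g(\alpha)$.

Each bundle has total capacity $t$. Let $Z_j$ be the content of the bundle of $\alpha_j$, and put $V_i=Y_{(\{i\},i)}$. One further core channel, of capacity $t$, carries $U$. The core key rates are
$$k_1=\lceil L/2\rceil\,t,\qquad k_2=\lfloor L/2\rfloor\,t,\qquad k_3=t.$$
Put $\chi(j)=1$ for odd $j$ and $\chi(j)=2$ for even $j$. We impose the caps
$$H(Z_1|K_1,K_3)\le0,\tag{5}$$
$$H(Z_{j-1},Z_j|K_{\chi(j)})\le t\qquad(2\le j\le L),\tag{6}$$
$$H(V_\alpha|K_1,K_2)\le g(\alpha)\qquad(\emptyset\ne\alpha\subseteq[N]),\tag{7}$$
$$H(V_i,Y_{(\alpha,i)}|K_1,K_2)\le g(\{i\})\qquad(i\in\alpha\subseteq[N]).\tag{8}$$
We also impose three *closing conditions*, of which the last two are caps:
$$H(Y_{\mathcal E_0})\ge(L+1)t,\qquad H(U|K_1,K_2)\le0,\qquad H(U,Z_L|K_3)\le t.\tag{9}$$

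All the exposure sets lie in $\mathcal T_3$, and every demand has $0\le b\le\tau$. Section V-A turns this specification into a wiretap structure that depends only on $N$. The resulting tuple $\Phi_3(g,t)$ is linear in $(g,t)$.

The variables in (5), (6) and (9) follow the edges of a wheel graph. Encoding groups by graphic and Dowling matroids is a known technique [20], [21]. Fixing an entropy vector by one gadget per subset is an idea of Chan and Grant [10]. The difficulty here is that there is only one receiver, so we cannot require each bundle to be decoded. Lemma 6 supplies the missing lower bounds.

### C. Converse

For pairwise disjoint $S,T,T'\subseteq[l]$ and any $X$,
$$H(X|K_{S\cup T})+H(X|K_{S\cup T'})\ge H(X|K_S).\tag{10}$$
Indeed, independence of the keys gives
$$I(X;K_T|K_S)+I(X;K_{T'}|K_S)\le I(X;K_{T\cup T'}|K_S)\le H(X|K_S).$$

**Lemma 6.** *Suppose that $\hat H$ respects the core capacities and satisfies (5)–(8) and*
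$$\hat H(Z_L|K_1,K_2)\ge t,\qquad \hat H(Z_1,\dots,Z_{L-1}|K_3)\ge(L-1)t.\tag{11}$$
*Then $\hat H(V_\alpha|K_1,K_2)=g(\alpha)$ for all $\alpha$. The same statement holds when every entropy is further conditioned on a fourth key $K_4$.*

*Proof.* Fix $1\le j\le L-1$ and put $X=(Z_1,\dots,Z_j)$. By (11) and the capacities, $\hat H(X|K_3)=jt$. By (10),
$$jt\le\hat H(X|K_1,K_3)+\hat H(X|K_2,K_3).$$
Bound the two terms by subadditivity. For the first, use the blocks
$$Z_1,\ (Z_2,Z_3),\ (Z_4,Z_5),\ \dots,$$
and for the second, use the blocks
$$(Z_1,Z_2),\ (Z_3,Z_4),\ \dots.$$
The initial block $Z_1$ in the first list contributes zero by (5). The two lists contain $j-1$ pairs in total, and each contributes at most $t$ by (6). The only other block is a final unpaired $Z_j$, in the list belonging to $K_{\chi(j+1)}$. Therefore
$$\hat H(Z_j|K_{\chi(j+1)})\ge t.$$
Together with (6), this gives $\hat H(Z_{j+1}|Z_j,K_{\chi(j+1)})=0$. Hence
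$$\hat H(Z_1|K_1,K_2)\ge\dots\ge\hat H(Z_L|K_1,K_2)\ge t .$$

So, given $(K_1,K_2)$, every bundle has entropy equal to its capacity. The same is then true of every set of channels within one bundle. In particular, $\hat H(V_i|K_1,K_2)=g(\{i\})$, and (8) yields
$$\hat H(Y_{(\alpha,i)}|V_i,K_1,K_2)=0.$$
It follows that
$$\hat H(V_\alpha|K_1,K_2)\ge\hat H\big((Y_{(\alpha,i)})_{i\in\alpha}\,\big|\,K_1,K_2\big)=g(\alpha).$$
The reverse inequality is (7). Every step remains valid under conditioning on $K_4$. ∎

Now suppose that $\Phi_3(g,t)\in\mathcal R$, and take $\hat H$ from Lemma 5. We verify (11).

The first condition in (9) and the capacities give $\hat H(U,Z_L)=2t$. By (10) and the other two conditions in (9),
$$\hat H(Z_L|K_1,K_2)=\hat H(U,Z_L|K_1,K_2)\ge2t-\hat H(U,Z_L|K_3)\ge t .$$
By (10) and (4),
$$\hat H(Y_{\mathcal E_0}|K_3)\ge(L+1)t-\hat H(Y_{\mathcal E_0}|K_1,K_2)\ge Lt .$$
Subtracting $\hat H(U,Z_L|K_3)\le t$ gives the second inequality in (11).

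By Lemma 6, $g$ is a limit of normalized vectors $(H(V_\alpha|K_1,K_2))_\alpha$. Each of these is a nonnegative combination of entropy vectors, so $g\in\overline{\Gamma^*_N}$. For a linear code, each is a multiple of the rank function of the maps $V_i$ restricted to the subspace $K_1=K_2=0$. For $N=4$ it therefore satisfies Ingleton's inequality, and so does the limit. This proves parts 1 and 2 of Theorem 4.

### D. Achievability

Let $G,G_1,\dots,G_N$ represent $g$, and let $t=\log|G|$.

*Bundle maps.* For $z\in G^n$, let $X_i(z)$ be the coset $G_i^nz$. Use Lemma 4 to define maps of the following form, each with rate equal to the capacity of its channel:

- channel $(\alpha,i)$ carries a function of $X_i(z)$;
- channel $(\alpha,*)$ carries a function of $z$.

For uniform $z$, these rates are $H(X_i|X_{\alpha\cap[i-1]})/n$ and $H(z|X_\alpha)/n$. So the maps can be chosen to have full entropy, up to $o(n)$, given $X_{\alpha\cap[i-1]}$ and $X_\alpha$ respectively. Let $F_\alpha(z)$ be the whole bundle. By the chain rule,
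$$H(F_\alpha(z))\ge nt-o(n).\tag{12}$$

*Keys and channels.* Let $z_0,a_1,\dots,a_L$ be independent and uniform on $G^n$. Put
$$K_1=(a_j)_{j\text{ odd}},\qquad K_2=(a_j)_{j\text{ even}},\qquad K_3=z_0,$$
$$z_j=z_{j-1}a_j,\qquad Z_j=F_{\alpha_j}(z_j),\qquad U=a_1a_2\cdots a_L .$$

Since $U=z_0^{-1}z_L$, the tuple $(z_1,\dots,z_L,U)$ is in bijection with the keys. By (12),
$$H(Y_{\mathcal E_0})\ge n(L+1)t-o(n).$$
This is the first condition in (9). It also gives $H(Y_{\mathcal E_0}|K_T)\ge n\bar k(T)-o(n)$ for every $T$. To meet a cap, it therefore suffices to check that $H(Y_I|K_T)\le na$.

- For (5), $Z_1$ is a function of $z_0$ and $a_1$.
- For (6), given $a_j$, both $Z_{j-1}$ and $Z_j$ are functions of $z_{j-1}$.
- For (7) and (8), given $(K_1,K_2)$, each coset $G_i^nz_j=G_i^nz_0a_1\cdots a_j$ is a function of $X_i(z_0)$. Also, $H(X_\alpha(z_0))=ng(\alpha)$.
- For (9), $U$ is a function of $(K_1,K_2)$. Given $z_0$, $Z_L$ is a function of $U$.

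Lemma 5 now gives $\Phi_3(g,t)\in\mathcal R$, which is part 3. The last assertion of Theorem 4 follows from parts 1 and 3, because $\mathcal R$ is a cone and multiples of group-represented vectors are dense in $\overline{\Gamma^*_N}$. ∎

## VI. Four Generators

In Section V the steps $a_j$ range over the whole group, so that their product fits in the channel $U$. This makes $t$ as large as $\log|G|$, which we cannot bound in terms of $g$. A fourth generator gives another way to obtain (11).

Let $t=g([N])$. Keep the core channels and the rates $k_1,k_2,k_3$, and put $k_4=Lt$. Keep the caps (5)–(8), with $K_4$ added to the conditioning in each. Replace (9) by
$$H(Y_{\mathcal E_0}|K_1,K_2)\ge(L+1)t,\tag{13}$$
$$H(Z_L|K_1,K_2,K_3)\le0,\tag{14}$$
$$H(Y_{\mathcal E_0}|U,K_3,K_4)\ge Lt,\tag{15}$$
where (14) is a cap. Section V-A, with $l=4$, produces the wiretap structure and the map $\Phi_4$. The construction is effective, and $\Phi_4$ has integer coefficients.

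### A. Converse

Suppose that $\Phi_4(g)\in\mathcal R$. By (13) and the capacities, $\hat H(Z_L|K_1,K_2)=t$. Apply (10) with $S=\{1,2\}$, $T=\{3\}$ and $T'=\{4\}$. Together with (14), it gives
$$\hat H(Z_L|K_1,K_2,K_4)\ge t.$$
By (15) and $\hat H(Z_L)\le t$,
$$\hat H(Z_1,\dots,Z_{L-1}|K_3,K_4)\ge(L-1)t.$$
These are the inequalities (11) conditioned on $K_4$. Lemma 6 gives $g(\alpha)=\hat H(V_\alpha|K_1,K_2,K_4)$, so $g\in\overline{\Gamma^*_N}$.

### B. Achievability

The map $\Phi_4$ is linear and $\mathcal R$ is a closed cone. By Theorem 2, it suffices to treat a vector $g$ represented by a group $G$.

Let $\Omega$ be the set of right cosets of $(\bigcap_iG_i)^n$ in $G^n$. Then $|\Omega|=2^{nt}$, and $G^n$ acts transitively on $\Omega$ from the right. The cosets $X_i(z)$ are well defined for $z\in\Omega$. We obtain bundle maps $F_\alpha$ satisfying (12) exactly as before.

*Short steps.* Choose a map $\gamma:\Omega\to G^n$ uniformly at random, and let $z,a$ be independent and uniform on $\Omega$. For fixed $z$, the map $a\mapsto z\gamma(a)$ is a uniformly random function on $\Omega$. Jensen's inequality gives
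$$\mathbb E_\gamma\,H(z\gamma(a)|z)\ge-\log(2/|\Omega|)=nt-1.$$
Fix a map $\gamma$ with $H(z\gamma(a)|z)\ge nt-1$.

Let $z_0,a_1,\dots,a_L$ be independent and uniform on $\Omega$, and form $K_1,K_2,K_3$ from them as before. Put $z_j=z_{j-1}\gamma(a_j)$. Each $z_j$ is uniform and independent of $(K_1,K_2)$, and
$$H(z_0,\dots,z_L)\ge n(L+1)t-L.\tag{16}$$

*Masks.* Regard each channel alphabet as a cyclic group. Send $Z_L=F_{\alpha_L}(z_L)$ without a mask. For $j<L$, send $F_{\alpha_j}(z_j)$ with an independent uniform mask added on each channel of the bundle. On the channel $U$, send $z_0$ with an independent uniform mask added. Let $K_4$ be the list of all masks, so that $nLt-O(1)\le H(K_4)\le nLt$.

*Demands.* By (12), each $z_j$ is determined by its unmasked bundle up to entropy $o(n)$. With (16), this gives
$$H(K_1,K_2,K_3|Y_{\mathcal E_0},K_4)=o(n).$$
Hence $H(Y_{\mathcal E_0}|K_T)\ge n\bar k(T)-o(n)$ whenever $4\in T$. The modified caps (5)–(8) now follow from the same functional relations as in Section V-D. Demand (15) also follows, because $U$ is a function of $(K_3,K_4)$ and $k_1+k_2=Lt$.

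Given $(K_1,K_2)$, the masked channels are uniform and independent of $Z_L$, and $Z_L$ has entropy $nt-o(n)$. This gives (13). Given $(K_1,K_2,K_3)$, the bundle $Z_L$ is known and the other channels reveal $K_4$. This gives the cap (14).

By Lemma 5, $\Phi_4(g)\in\mathcal R$, which proves the equivalence in Theorem 5.

Finally, an integer vector $g$ lies outside $\overline{\Gamma^*_N}$ unless it is nondecreasing with $g(\emptyset)=0$. In the remaining case, $g\in\overline{\Gamma^*_N}$ exactly when the integer tuple $\Phi_4(g)$ is achievable. Undecidability follows from part 4 of Theorem 2. ∎

## VII. Conclusion

The linear program for the wiretap channel II extends to exposed key generators whenever the exposure sets are laminar. Among hereditary exposure families, no others have a polyhedral region for every wiretap structure. Three generators can make nonlinear codes necessary, and four make achievability undecidable.

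Two questions are not settled here. Our three-generator construction does not bound $t$, so we have not proved undecidability for three generators. We have also not classified exposure families that are neither laminar nor hereditary.
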